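# How Many Purchases Identify a Distribution of Preferences? A Sharp Threshold for the Partial-Order-Based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retailers observe many customers but only a few purchases from each. We ask how long purchase histories must be to identify the distribution over rankings in the model of Jagabathula and Vulcano (2018), where a customer redraws a ranking of $n$ products at each visit, subject to her own unobserved partial order. We allow a fixed number of segments, each with an arbitrary positive distribution over rankings. Customers consider all offered products, and the data cover every sequence of offer sets in which at most a fraction $\rho\le 1/2$ of the products is out of stock. If $\rho=n^{-o(1)}$ and every segment contains every partial order, then for almost all ranking distributions there is an all-or-nothing threshold at $(1+o(1))\log_2 n/H(\rho)$ purchases per customer, where $H$ is the binary entropy. Above it, all $n!$ ranking probabilities of every segment are identified. Below it, every sufficiently close set of ranking distributions fits the data exactly. The same expression gives the order of the required panel length down to two stockouts per visit. For a single multinomial logit segment satisfying a connectivity condition, three purchases and one stockout suffice, and we give an explicit estimator with a finite-sample guarantee.

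**Keywords:** nonparametric choice models • panel data • partial orders • identification • stockouts

## 1. Introduction

Assortment and inventory decisions depend on how customers substitute among products. The rank-based choice model describes substitution through a distribution over preference lists, without imposing a functional form. Its generality has a well-known cost. With four or more products, different distributions can produce the same sales on every offer set (Falmagne 1978, Fishburn 1998). Analysts therefore select a distribution by imposing sparsity or a parametric form, or they settle for bounds.

Loyalty programs offer another source of information by linking the purchases of each customer. What these links reveal depends on how preferences persist. If every visit brings an independent draw from a common distribution, they reveal nothing new. If each customer keeps one ranking forever, they can identify the distribution, but in general only with a number of purchases linear in the number of products.

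Jagabathula and Vulcano (2018) proposed an intermediate model. Each customer has a stable partial order, represented by a directed acyclic graph (DAG). At every visit she draws a ranking from her segment's distribution, conditioned on agreeing with the DAG. The authors regarded the general model as needing further restrictions for estimation, and they worked with behavioral rules and the multinomial logit (MNL) model. The obstacle is apparent: an unknown distribution over $n!$ rankings is mixed with an unknown distribution over roughly $2^{n^2/4}$ partial orders.

In this paper, we show that unobserved partial orders can instead make the ranking distribution identifiable from very short histories. We also determine, asymptotically, how short those histories can be.

### 1.1. Summary of Results

Suppose that customers consider all offered products, and that we observe every sequence of offer sets with at most $s\ge2$ of the $n$ products missing. Put

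$$
\rho=\min\{s/n,\,1/2\},\qquad H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho),\qquad T^*=\frac{\log n}{H(\rho)}.
$$

Logarithms are in base 2. The number of segments is fixed, and ranking distributions are positive.

Our first result (Theorem 3.1) is that $O(T^*)$ purchases per customer identify the entire ranking distribution of every segment. The bound is $(1+o(1))T^*$ when $s=n^{1-o(1)}$, and $\log n+O(\log\log n)$ when offer sets are unrestricted. Each segment must give positive mass to a family of sparse DAGs that we call zigzags. Several segments must also satisfy a generic separation condition. The distribution of DAGs is otherwise arbitrary and unknown.

Our second result (Theorem 4.1) matches these bounds for almost all ranking distributions. Identification always requires more than $T^*/4$ purchases. When $s=n^{1-o(1)}$ and every segment contains every DAG, it fails completely below $(1-o(1))T^*$: any small change in the ranking distributions can be offset exactly by a change in the distribution of DAGs. With unrestricted offer sets, the passage from complete failure to full identification occurs within $O(\log\log n)$ purchases of $\log n$.

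Our third result (Theorem 5.1) shows what the MNL assumption buys. For one MNL segment satisfying a connectivity condition, three purchases and one stockout identify all the weights, whatever the number of products.

### 1.2. Positioning in the Literature

Our work connects to the literature on random utility and to that on latent heterogeneity in panels. The former has mainly used aggregate choices. Block and Marschak (1960) and Falmagne (1978) describe the information in such data, Turansick (2022) characterizes when the ranking distribution is unique, and Sher et al. (2011) study partial identification. Farias et al. (2013) obtain recovery under sparsity, and Mao and Wu (2022) recover mixtures of few rankings from groups of comparisons. The distributions that we recover have full support.

On the panel side, the closest work is Aguiar and Kashaev (2021), where customers have stable, unobserved choice sets. They identify an unrestricted distribution of these sets, and the associated choice probabilities, from $2n+1$ purchases. Like them, we exploit choices that are impossible for some latent types. We also use the fact that $2K-1$ conditionally independent observations identify a $K$-component mixture (Vandermeulen and Scott 2019). Applied directly, that bound would require exponentially many purchases and would recover only choice probabilities. Our MNL result follows the idea of Chamberlain (1980) of removing individual effects by looking at customers who switch; see Crawford et al. (2021) for its use with unobserved choice sets. In operations, Jagabathula et al. (2022) extend the DAG framework to promotions, and Akcay et al. (2026) study Markov chain choice with panel data. We know of no earlier identification threshold for the ranking distributions in the partial-order-based model.

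Finally, our constructions borrow from embeddings of partial orders in cubes (Trotter 1975), separating systems (Katona 1966), superimposed codes (Kautz and Singleton 1964), Gray codes in group testing (Colbourn 1999), and frameproof codes (Boneh and Shaw 1998).

## 2. Model Description

We first define the model and the data, and then discuss the assumptions.

### 2.1. General Modeling Framework

The universe $\mathcal N$ contains $n\ge5$ products. We identify a DAG with its transitive closure $D$, where $(a,b)\in D$ means that $a$ is preferred to $b$. Let $L(D)$ be the set of rankings consistent with $D$. A *source* of $D$ is a product with no incoming arc. A set $A$ is an *upper set* if $b\in A$ and $(a,b)\in D$ imply $a\in A$.

There are $K$ segments. Segment $k$ has a distribution $\lambda_k$ that gives positive probability to every ranking, and we write $\lambda_k(D)=\sum_{\sigma\in L(D)}\lambda_k(\sigma)$. A fraction $\mu(k,D)$ of customers belongs to segment $k$ and has DAG $D$. At each visit, such a customer independently draws a ranking from $\lambda_k$ conditioned on $L(D)$ and buys the best product on offer. We denote by $f_k(a,S,D)$ the probability that she buys $a$ from $S$.

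### 2.2. Data Model

Fix $2\le s\le n-1$. An offer set $S$ is *admissible* if $|\mathcal N\setminus S|\le s$. The number $M$ of admissible sets satisfies $M\le2^{nH(\rho)}$. Offer sets are assigned independently of customer types and draws, and every admissible sequence of length $T$ can occur. The *panel law* consists of the probabilities

$$
P(a_1,\dots,a_T\mid S_1,\dots,S_T)=\sum_{k,D}\mu(k,D)\prod_{t=1}^T f_k(a_t,S_t,D). \tag{1}
$$

Neither segments nor DAGs are observed.

We call $\lambda=(\lambda_1,\dots,\lambda_K)$ *identified* if every model with at most $K$ segments and the same panel law has the same ranking distributions, up to relabeling. We call it *completely unidentified* if every $\lambda'$ in some neighborhood of $\lambda$ can be paired with a distribution $\mu'$ that reproduces the panel law. In that case, no nontrivial event has an identified probability under any $\lambda_k$. "Almost every" refers to Lebesgue measure on the product of the simplices.

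### 2.3. Discussion of Model Assumptions

A DAG is a *zigzag* if the products can be placed on a line so that every comparable pair is adjacent. Examples are the empty DAG and $\{(1,2),(3,2),(3,4)\}$. The tail of every arc in a zigzag is a source, and deleting arcs from a zigzag leaves a zigzag.

**Assumption 1 (coverage).** We have $\mu(k,D)>0$ for every segment $k$ and every zigzag $D$.

For a source $a$ of $D$, define the *diversion vector* $r_k(a,D)$ by

$$
r_k(a,D)_c=\frac{f_k(c,\mathcal N\setminus\{a\},D)-f_k(c,\mathcal N,D)}{f_k(a,\mathcal N,D)},\qquad c\ne a.
$$

This is the distribution of the second-ranked product, given that $a$ is first.

**Assumption 2 (separation).** For every zigzag $D$ and every source $a$ of $D$, the vectors $r_1(a,D),\dots,r_K(a,D)$ are distinct.

Assumption 2 is vacuous when $K=1$. Assumption 1 involves many DAGs, up to $n!\,3^{n-1}$, but a requirement of this size cannot be avoided.

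**Proposition 2.1.** *(a) Assumption 2 holds for almost every $\lambda$. (b) If $K=1$ and $\mu$ is supported on fewer than $(n!-1)/(n2^{n-1})$ DAGs, then $\lambda$ is not identified for any $T$.*

The two classical extremes provide a comparison. Fix a ranking and $\lfloor n/2\rfloor$ disjoint adjacent pairs in it. Mix uniformly over the rankings obtained by exchanging an even number of these pairs, and separately over those obtained by exchanging an odd number. A purchase depends on at most one exchange, so the two mixtures agree on any collection of fewer than $\lfloor n/2\rfloor$ purchases made with the same ranking. Their difference can be used to perturb any positive distribution. Thus independent draws never identify the distribution, and permanent rankings require at least $\lfloor n/2\rfloor$ purchases.

## 3. Analysis: Identification from Short Panels

**Theorem 3.1.** *There are integers $\kappa(n,s)$ such that, under Assumptions 1 and 2, $\lambda$ is identified whenever $T\ge\kappa(n,s)+2K-1$. They satisfy:*

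*(a) $\kappa(n,s)=O(T^*)$, uniformly over $2\le s\le n-1$;*

*(b) $\kappa(n,s)\le(1+o(1))T^*$ if $s=n^{1-o(1)}$;*

*(c) $\kappa(n,n-1)\le\log n+O(\log\log n)$.*

The argument has two stages. We first isolate the customers who have a given zigzag, and then compare different zigzags to reconstruct $\lambda$. Full proofs of all results are in the appendix.

### 3.1. Isolating a Partial Order

A *certificate* for $D$ is a family of nonempty upper sets of $D$, each of size at most $s+1$, with the following property: whenever $a\ne b$ and $(b,a)\notin D$, some member contains $a$ but not $b$. It follows that all members are upper sets of a DAG $D'$ if and only if $D'\subseteq D$.

**Proposition 3.1.** *Every zigzag has a certificate with at most $\kappa(n,s)$ members, where $\kappa$ satisfies (a)–(c) of Theorem 3.1.*

The probability that a set of at most $s+1$ products fills the top of the ranking is a linear function of admissible choice probabilities. It is positive exactly when the set is an upper set. Using one visit for each member of a certificate therefore removes all customers except those whose DAG is contained in $D$. The contributions of strictly smaller DAGs can be subtracted recursively.

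To state the outcome, let $F_k(D)$ be the vector of all $f_k(a,S,D)$ with $S$ admissible. With $\delta_x$ denoting a point mass, put

$$
\nu_D=\sum_k\mu(k,D)\,\delta_{F_k(D)}.
$$

**Proposition 3.2.** *If $T\ge\kappa(n,s)+2K-1$, then two models with at most $K$ segments and the same panel law have the same measure $\nu_D$ for every zigzag $D$.*

### 3.2. Reconstructing the Ranking Distribution

Let $(a,b)$ be an arc of a zigzag $D$, and let $D^-=D\setminus\{(a,b)\}$. A ranking that starts with $a$ is consistent with $D$ exactly when it is consistent with $D^-$. Hence

$$
\lambda_k(D)=\lambda_k(D^-)\,\frac{f_k(a,\mathcal N,D^-)}{f_k(a,\mathcal N,D)},\qquad r_k(a,D)=r_k(a,D^-). \tag{2}
$$

The first identity yields the likelihood of every zigzag, starting from $\lambda_k(\emptyset)=1$. The second matches segment labels across zigzags.

Zigzag likelihoods in turn determine ranking probabilities, by the inclusion–exclusion argument familiar from descent sets (Stanley 2012, §2.2). Let $\sigma=(a_1,\dots,a_n)$. For a set $J$ of even indices smaller than $n$, define the zigzag

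$$
D_J=\{(a_i,a_{i+1}):i<n\text{ odd}\}\cup\{(a_{i+1},a_i):i\in J\}.
$$

The indicator of $\sigma$ is $\prod_{i<n}\mathbf 1[a_i\succ a_{i+1}]$. Replacing each even-indexed factor by $1-\mathbf 1[a_{i+1}\succ a_i]$ and expanding gives

$$
\lambda_k(\sigma)=\sum_J(-1)^{|J|}\lambda_k(D_J). \tag{3}
$$

**Remark 3.1.** If one alternative, such as the no-purchase option, belongs to every offer set, Theorem 3.1 holds with one additional visit.

## 4. Analysis: Panels Below the Threshold

One might expect a shorter panel to identify simple features of $\lambda$, such as first-choice probabilities. Parts (b) and (c) of the next theorem rule this out.

**Theorem 4.1.** *(a) If $T\le T^*/4$, then for every $\mu$, almost every $\lambda$ is not identified.*

*(b) Fix $\varepsilon\in(0,1)$ and suppose $s=n^{1-o(1)}$. For all large $n$ and all $T\le(1-\varepsilon)T^*$, almost every $\lambda$ is completely unidentified whenever $\mu$ has full support.*

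*(c) There is an absolute constant $C$ such that the conclusion of (b) holds, for every $s$, when $T\le\log n-2\log\log n-C$.*

Part (a) counts parameters. For (b) and (c), we show that changing $\mu$ can move the panel law in every direction in which changing $\lambda$ can move it.

Let $\chi_\sigma(a,S)$ indicate that $a$ is the best product of the admissible set $S$ under $\sigma$. Define

$$
V(D)=\operatorname{span}\{\chi_\sigma:\sigma\in L(D)\},\qquad V=V(\emptyset),\qquad \Phi(\lambda,D)=\sum_{\sigma\in L(D)}\lambda(\sigma)\chi_\sigma,
$$

where $\lambda$ here denotes a single ranking distribution. Then $F_k(D)=\Phi(\lambda_k,D)/\lambda_k(D)$, and the panel law is the tensor $\sum_{k,D}\mu(k,D)F_k(D)^{\otimes T}$. It lies in the space $\operatorname{Sym}^T(V)$ of symmetric tensors. Our goal is to show that the tensors $\Phi(\lambda,D)^{\otimes T}$ span this space. Equivalently, no nonzero homogeneous polynomial of degree $T$ on $V$ vanishes at all the points $\Phi(\lambda,D)$.

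The first step shows that a polynomial of low degree leaves groups of products free to be ordered at will.

**Proposition 4.1.** *Let $q$ be a nonzero homogeneous polynomial of degree $T$ on $V$. There is a partition of $\mathcal N$ into at most $2^T+2T$ cells such that*

$$
\prod_{\text{cells }X}|X|!\ \ge\ \frac{n!}{(n^2M)^T}, \tag{4}
$$

*and $q$ is not identically zero on $V(D_0)$ for any DAG $D_0$ whose arcs stay within cells.*

The second step shows that large cells provide enough different DAGs to span a whole tensor space.

**Proposition 4.2.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Suppose that in a partition of $\mathcal N$, the cells of size at least $C_\eta T^2$ contain at least $\eta n$ products in total. Then there is a DAG $D_0$, with arcs only within cells, such that for almost every $\lambda$ the tensors $\Phi(\lambda,D)^{\otimes T}$ with $D\supseteq D_0$ span $\operatorname{Sym}^T(V(D_0))$.*

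The proof writes error-correcting codewords into the order of products within cells. The codewords allow a DAG to select prescribed rankings from a large collection while excluding all the others. Inequality (4) supplies the large cells whenever $T\le(1-\varepsilon)T^*$, which is why the two theorems have the same leading constant.

## 5. Estimating MNL Weights from Three Purchases

Suppose now that $K=1$ and that $\lambda$ is the MNL/Plackett–Luce distribution with positive weights $v_a$ summing to one. A ranking is generated by repeatedly selecting a remaining product with probability proportional to its weight. We place no parametric restriction on $\mu$ and drop Assumption 1.

Offer all products on the first two visits. Let $E_{ab}$ be the event that these two purchases are $a$ and $b$, in either order. For $a\ne b$, define

$$
x_{ab}=P(E_{ab},\,a_3=b\mid S_3=\mathcal N\setminus\{a\})-P(E_{ab},\,a_3=b\mid S_3=\mathcal N).
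$$

Let $\Gamma$ be the graph that joins $a$ and $b$ when a positive fraction of customers has both as sources.

**Theorem 5.1.** *For every $\mu$ and all $a\ne b$,*

$$
(1-v_a)\,x_{ab}=(1-v_b)\,x_{ba}. \tag{5}
$$

*If $\Gamma$ is connected, these equations identify $v$ within the MNL family. Suppose further that $\min\{x_{ab},x_{ba}\}\ge\gamma>0$ on the edges of some spanning tree. Then, for $\varepsilon,\delta\in(0,1)$, a polynomial-time estimator using*

$$
O\!\left(\frac{n^3\log(n/\delta)}{\gamma^2\varepsilon^2}\right)
$$

*independent customers, with three visits each, satisfies $\max_a|\hat v_a-v_a|\le\varepsilon$ with probability at least $1-\delta$.*

For example, if a fraction $\alpha>0$ of customers has the empty DAG, we may take $\gamma=2\alpha(\min_av_a)^4$. The estimator does not infer any customer's DAG or evaluate any DAG likelihood. There is no conflict with Theorem 4.1, because the competing distributions there need not be MNL.

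## 6. Conclusions

Under the stated coverage and separation conditions, partially stable preferences identify a ranking distribution that aggregate choices cannot. For almost all ranking distributions and $s=n^{1-o(1)}$, the required panel length is asymptotic to $\log n$ divided by the entropy of the stockout rate. When every DAG is present, shorter panels identify no nontrivial probability under these distributions.

The nonparametric results concern population laws, and estimating $n!$ probabilities will require very many customers. We do not claim that panels at the threshold identify all of $\mu$ or reveal an individual's DAG. Natural next steps are to find the sample sizes needed for specific features of $\lambda$, and to allow unobserved consideration sets and promotions.

## Appendix A1. Proof of Proposition 2.1

(a) A source in a zigzag has at most two outgoing arcs, so a zigzag on four or more products has at least two sources. Let $a$ be a source of $D$, and let $c,c'$ be sources of the zigzag left after deleting $a$. Some ranking in $L(D)$ starts with $a,c$, and another starts with $a,c'$. Hence $r_k(a,D)_c$ is a nonconstant rational function of $\lambda_k$. Each of the finitely many equalities excluded by Assumption 2 therefore defines a null set.

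(b) For each $D$ in the support of $\mu$, consider the $n2^{n-1}$ linear functions of $\lambda$ that give the probability that a ranking lies in $L(D)$ and selects $a$ from $S$. They determine the panel law. Together with total mass, they number fewer than $n!$. A small nonzero perturbation of $\lambda$ in their common kernel leaves the law unchanged. ∎

## Appendix A2. Proofs for Section 3

### A2.1. Proof of Proposition 3.1

Number the products $1,\dots,n$ along the line of the zigzag. For $B\subseteq[n]$, let $B^+$ consist of $B$ and its neighbors on the line. Call a family of sets $B$ a *design* if:

1. $|B^+|\le s+1$ for every member $B$;
2. for every position $a$ and every interval $I$ of at most three positions, some member satisfies $a\in B$ and $B\cap I\subseteq\{a\}$.

A design gives a certificate. Replace each $B$ by the upper set that it generates, which lies in $B^+$. Suppose $a\ne b$ and $(b,a)\notin D$, and apply property 2 with $I=\{b-1,b,b+1\}\cap[n]$. The resulting $B$ contains $a$, but it contains neither $b$ nor a product below $b$. Its upper set therefore excludes $b$. We let $\kappa(n,s)$ be the smallest size of a design.

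**Lemma A2.1.** *Color $[n]$ with $Q\ge2$ colors. There is a family of $O(\log(Q/\rho)/H(\rho))$ sets, each satisfying property 1, with the following property. Given a position $a$ and up to three positions whose colors differ from that of $a$, some member contains $a$ and none of those positions.*

*Proof.* Put $m=\lceil3en/s\rceil$ and $\ell=\lfloor4\ln Q/\ln(en/s)\rfloor+1$. Take $\ell$ independent, uniformly random maps from the colors to $[m]$. For a given color and three other colors, repetitions allowed, the probability that every map sends the first color to the same value as one of the others is at most $(3/m)^\ell<Q^{-4}$. By the union bound, there is a choice of maps for which this never happens.

Each map partitions $[n]$ into at most $m$ classes. Cut these classes into pieces of size at most $\lfloor(s+1)/3\rfloor$, a number that is at least $s/4$. The pieces satisfy property 1 and have the required separation property. Their number is at most

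$$
\ell\,(m+4n/s)=O\!\left(\frac ns\left(1+\frac{\ln Q}{\ln(en/s)}\right)\right).
$$

The stated bound follows from $n/s\le1/\rho\le2n/s$ and $H(\rho)\le\rho\log(e/\rho)$. ∎

**Part (a).** Give each position its own color. The lemma produces a design of size $O(T^*)$, since $\rho\ge2/n$.

**A construction for parts (b) and (c).** Take integers $u,w$ such that $G=\binom uw$ satisfies $2\le G\le n/2$. The $w$-subsets of $[u]$ can be listed as $W_1,\dots,W_G$ so that consecutive subsets differ by exchanging one element. This is the revolving-door order (Nijenhuis and Wilf 1978).

Divide $[n]$ into consecutive intervals $I_1,\dots,I_G$, each of length $g$ or $g+1$, where $g=\lfloor n/G\rfloor\ge2$. For $j\in[u]$, let

$$
B_j=\bigcup_{i:\,j\in W_i}I_i.
$$

Each $j$ belongs to $Gw/u$ subsets, so

$$
|B_j^+|\le\frac{Gw}{u}(g+3)\le\frac wu(n+3G). \tag{6}
$$

Color a position in $I_i$ by its offset within $I_i$ together with $\sum_{j\in W_i}j\bmod u$. This uses at most $Q=u(g+1)$ colors. Add the sets of Lemma A2.1 to $B_1,\dots,B_u$.

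We verify property 2. Let $a\in I_h$. An interval $I$ of at most three positions lies in some $I_i\cup I_{i+1}$. If $W_h$ has an element $j$ outside $W_i\cup W_{i+1}$, then $B_j$ contains $a$ and misses $I$.

Otherwise, $W_h,W_i,W_{i+1}$ are $w$-subsets of one $(w+1)$-element set. Distinct such subsets have distinct sums modulo $u$, and distinct positions in one interval have distinct offsets. Every position of $I\setminus\{a\}$ thus has a color different from that of $a$, and the lemma applies.

The family satisfies property 2 and has size

$$
u+O\!\left(\frac{\log(u(g+1)/\rho)}{H(\rho)}\right). \tag{7}
$$

**Part (b).** Here $1/\rho$ and $T^*$ are $n^{o(1)}$. Fix $\varepsilon\in(0,1/4)$, and put

$$
w(u)=\lfloor(1-\varepsilon)\rho u\rfloor,\qquad G(u)=\binom u{w(u)}.
$$

We have $G(u)\le G(u+1)\le(u+1)G(u)$. Choose the largest $u$ with $G(u)\le\varepsilon n/3$. By (6), $|B_j^+|\le(1-\varepsilon^2)\rho n\le s$, so property 1 holds.

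To bound $u$, let $u_1=\lceil T^*/(1-3\varepsilon)\rceil$. Since $\rho T^*\ge\log n/\log(e/\rho)\to\infty$, we have $w(u_1)\ge(1-2\varepsilon)\rho u_1$ for large $n$. The standard bound $\binom uw\ge2^{uH(w/u)}/(u+1)$ and the concavity of $H$ give

$$
G(u_1)\ge\frac{n^{(1-2\varepsilon)/(1-3\varepsilon)}}{u_1+1}>n.
$$

Thus $u<u_1$. Maximality gives $G>\varepsilon n/(3(u+1))$, so $G\ge2$ and $g=n^{o(1)}$. The size (7) is at most $T^*/(1-3\varepsilon)+o(T^*)$. Since $\varepsilon$ was arbitrary, (b) follows.

**Part (c).** Property 1 is automatic. Take $w=\lfloor u/2\rfloor$ and the largest $u$ with $G\le n/2$. Then $u\le\log n+O(\log\log n)$ and $g\le3$. Substitution in (7) proves (c). ∎

### A2.2. Proof of Proposition 3.2

Put $\nu=\sum_D\nu_D$. By (1), the panel law determines $\int q\,d\nu$ for every polynomial $q$ of degree at most $T$. Lower degrees are obtained by summing out purchases.

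For a set $A$ with $1\le|A|\le s+1$, define the linear function

$$
p_A(F)=\sum_{a\in A}\ \sum_{B\subseteq A\setminus\{a\}}(-1)^{|A|-1-|B|}\,F(a,\mathcal N\setminus B).
$$

The term $F(a,\mathcal N\setminus B)$ is the probability that all products ranked above $a$ belong to $B$. By Möbius inversion, as in Block and Marschak (1960), the inner sum is the probability that the set of products above $a$ is exactly $A\setminus\{a\}$. Hence $p_A$ is the probability that $A$ fills the first $|A|$ positions. Because $\lambda_k$ is positive, $p_A(F_k(D'))$ is positive if $A$ is an upper set of $D'$, and zero otherwise.

For a zigzag $D$, let $w_D$ be the product of $p_A$ over a certificate from Proposition 3.1. Its degree is at most $\kappa(n,s)$. In either model, it is positive at $F_k(D')$ when $D'\subseteq D$ and zero otherwise.

Mark the second model with tildes, and induct on $|D|$. Every $D'\subsetneq D$ is a zigzag, so $\nu_{D'}=\tilde\nu_{D'}$ by induction. For every $q$ of degree at most $2K-1$, it follows that

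$$
0=\int q\,w_D\,d(\nu-\tilde\nu)=\int q\,w_D\,d(\nu_D-\tilde\nu_D).
$$

The last signed measure has at most $2K$ atoms, and $w_D$ is positive at each. For any one atom, there is a product of at most $2K-1$ affine functions that is nonzero there and vanishes at the others. Taking this product as $q$ shows that the atom has mass zero. Thus $\nu_D=\tilde\nu_D$. ∎

### A2.3. Proof of Theorem 3.1 and Remark 3.1

By Assumptions 1 and 2, $\nu_D$ has exactly $K$ atoms for every zigzag $D$. Consider another model with at most $K$ segments and the same law. By Proposition 3.2, it has exactly $K$ segments, and for each zigzag there is a permutation $\pi_D$ with $\tilde F_{\pi_D(k)}(D)=F_k(D)$.

Let $D^-=D\setminus\{(a,b)\}$. The second identity in (2) holds in both models, so

$$
\tilde r_{\pi_D(k)}(a,D^-)=\tilde r_{\pi_D(k)}(a,D)=r_k(a,D)=r_k(a,D^-)=\tilde r_{\pi_{D^-}(k)}(a,D^-).
$$

The $K$ vectors $\tilde r_l(a,D^-)$ are distinct, because they are a permutation of the vectors $r_k(a,D^-)$. Hence $\pi_D=\pi_{D^-}$. Deleting arcs one at a time shows that every $\pi_D$ equals $\pi_\emptyset$, and we relabel so that this is the identity.

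The first identity in (2) now gives $\tilde\lambda_k(D)=\lambda_k(D)$ for every zigzag, by induction on $|D|$. Equation (3) gives $\tilde\lambda_k=\lambda_k$. The bounds on $\kappa$ are those of Proposition 3.1. ∎

For Remark 3.1, let $0$ be the alternative that is always offered. Use only zigzags in which $0$ has no outgoing arc. Delete $0$ from each certificate member, and discard empty members. Multiply the resulting $w_D$ by $F(0,\mathcal N\setminus U)$, where $U$ consists of the at most two products above $0$ in $D$.

The new polynomial uses only offer sets containing $0$. It is positive at $D$ and vanishes at every $D'\not\subseteq D$, which is all that Section A2.2 needs. The argument with (2) uses only sources other than $0$. In (3), reverse the odd-indexed factors instead of the even-indexed ones when necessary, so that $0$ is never the tail of an arc. ∎

## Appendix A3. Proofs for Section 4

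Consider a ranking that lists a set $A$ first, then $a$, then $b$. Subtract from its vector $\chi$ the vector obtained after exchanging $a$ and $b$. The difference equals $+1$ at $(a,S)$ and $-1$ at $(b,S)$ whenever $a,b\in S$ and $S\cap A=\emptyset$, and it is zero elsewhere. It therefore depends only on $(A,a,b)$, and we denote it by $\xi(A,a,b)$. It vanishes if $|A|>s$.

We also use the standard fact that any two rankings in $L(D)$ are connected within $L(D)$ by exchanges of adjacent products.

### A3.1. Proof of Proposition 4.1

Let $\mathcal A$ be the affine hull of all the $\chi_\sigma$. Its direction space is spanned by the vectors $\xi(A,a,b)$ with $|A|\le s$. Within $V$, it is the hyperplane $\sum_aF(a,\mathcal N)=1$. Since $q$ is homogeneous and nonzero, its restriction to $\mathcal A$ is nonzero. Let $r\le T$ be the degree of this restriction.

The derivative of order $r$ is a constant, nonzero multilinear form on the direction space. Thus there are vectors $\xi_i=\xi(A_i,a_i,b_i)$, with $|A_i|\le s$, such that

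$$
\partial_{\xi_1}\cdots\partial_{\xi_r}q\quad\text{is a nonzero constant on }\mathcal A. \tag{8}
$$

If $r=0$, this says that $q$ itself is a nonzero constant on $\mathcal A$.

Put two products in the same cell when they belong to exactly the same sets among the $A_i$, $\{a_i\}$ and $\{b_i\}$. There are at most $2^T+2T$ cells. Under permutations of the products, the stabilizer of the sequence $(A_i,a_i,b_i)_{i\le r}$ has size $\prod_X|X|!$. Its orbit has at most $(n^2M)^T$ elements. This proves (4).

Suppose the arcs of $D_0$ stay within cells. Each $A_i$ is a union of cells, and $\{a_i\}$ and $\{b_i\}$ are cells. Hence some ranking in $L(D_0)$ lists $A_i$, then $a_i$, then $b_i$, and it remains in $L(D_0)$ when $a_i$ and $b_i$ are exchanged. Thus every $\xi_i$ belongs to $V(D_0)$. This space also meets $\mathcal A$, so (8) shows that $q$ cannot vanish identically on it. ∎

### A3.2. Proof of Proposition 4.2

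**Step 1: Blocks.** Set $h=\lceil e\,2^{16/\eta}\rceil$, $\beta=2hT$ and $C_\eta=16h$. Call a cell *large* if it has at least $C_\eta T^2$ products. Cut each large cell into as many *blocks* of size $\beta$ as possible. Each large cell has at least $4(T+1)$ blocks. If $B$ is the total number of blocks, then

$$
B\ge\frac{\eta n}{2\beta},\qquad\#\{\text{large cells}\}\le\frac{B}{4(T+1)}. \tag{9}
$$

Order the blocks within each large cell. Let $D_0$ place every product of an earlier block above every product of a later block of the same cell, with no other arcs. Put $d=\dim V(D_0)$, so that $d\le n2^{n-1}\le4^n$.

**Step 2: Codewords.** In each block, designate $hT$ products as *data*. Name the others $y_{t,j}$, for $t\in[T]$ and $j\in[h]$, and call them *markers*. A *symbol* is an ordered partition $(Z_1,\dots,Z_h)$ of the data into groups of size $T$. A ranking *displays this symbol in slot $t$* if its restriction to the block has the form

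$$
Z_1,\ y_{t,1},\ Z_2,\ y_{t,2},\ \dots,\ Z_h,\ y_{t,h},\ \text{the remaining markers}.
$$

The number of symbols is

$$
Q=\frac{(hT)!}{(T!)^h}\ge(h!)^T\ge(h/e)^{hT}\ge2^{8\beta/\eta}.
$$

A word assigns one symbol to each block. At most $2^BQ^{B/4}$ words lie within Hamming distance $B/4$ of a given word. Greedy selection therefore gives at least

$$
\frac{Q^{3B/4}}{2^B}\ge Q^{B/2}\ge4^n
$$

words at pairwise distances greater than $B/4$. The last inequality uses (9). Fix $d$ of these as codewords.

**Step 3: Bases that carry codewords.** For each $t\in[T]$, we construct rankings $\sigma_{t,1},\dots,\sigma_{t,d}\in L(D_0)$ with two properties. Their vectors $\chi$ form a basis of $V(D_0)$. Moreover, $\sigma_{t,i}$ displays codeword $i$ in slot $t$, except in at most one *exceptional* block per large cell.

Suppose the first $i-1$ rankings have been chosen. Take a nonzero linear functional $\ell$ on $V(D_0)$ that vanishes on their vectors. Permuting a block among the positions that it occupies preserves membership in $L(D_0)$. If $\ell(\chi_\sigma)$ is constant on $L(D_0)$, that constant is nonzero, and we choose any ranking in $L(D_0)$ that displays codeword $i$ in slot $t$.

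Otherwise, some adjacent exchange within $L(D_0)$ has $\ell(\xi(A,a,b))\ne0$. In each large cell, declare the first block not contained in $A$, if there is one, exceptional. Earlier blocks lie in $A$. Later blocks are disjoint from $A\cup\{a,b\}$, because $A$, $A\cup\{a\}$ and $A\cup\{b\}$ are all upper sets of $D_0$.

We may therefore permute every nonexceptional block to display its prescribed symbol in slot $t$, while keeping $A$ first and $a,b$ next. The resulting ranking and its version with $a,b$ exchanged both lie in $L(D_0)$ and display the same symbols outside the exceptional blocks. Their vectors still differ by $\xi(A,a,b)$. At least one has $\ell\ne0$, and we choose it as $\sigma_{t,i}$.

**Step 4: Selecting rankings with a DAG.** Let $\Sigma$ be the collection of all the $\sigma_{t,i}$. Choose a nonempty $J\subseteq[T]$ and an index $i_t$ for each $t\in J$. Let $D$ consist of the comparisons on which all the rankings $\sigma_{t,i_t}$ agree. Then $D\supseteq D_0$. We claim that

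$$
L(D)\cap\Sigma=\{\sigma_{t,i_t}:t\in J\}. \tag{10}
$$

Consider any index pair $(u,i)$ that was not selected. By (9), the selected rankings and $\sigma_{u,i}$ have at most $B/4$ exceptional blocks in total.

If $u\notin J$, take a block that is exceptional for none of them. Every selected ranking puts all its data above $y_{u,1}$. The ranking $\sigma_{u,i}$ puts $y_{u,1}$ above some data product, so it violates $D$.

If $u\in J$, codewords $i$ and $i_u$ differ in more than $B/4$ blocks. Choose one that is exceptional for none of these rankings. The two symbols have equal group sizes, so some data product $x$ lies in a group $Z_j$ under codeword $i_u$ and in a later group under codeword $i$. The ranking $\sigma_{u,i_u}$ puts $x$ above $y_{u,j}$. So does every other selected ranking, because it puts the slot-$u$ markers below all the data. But $\sigma_{u,i}$ reverses this pair and violates $D$.

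This proves (10). Taking $|J|=1$ also shows that the rankings $\sigma_{t,i}$ are all distinct.

**Step 5: Spanning.** Extend $\Phi$ linearly to arbitrary weights on rankings, and let $\lambda^0$ be the indicator of $\Sigma$. Fix $i_1,\dots,i_T$ and write $z_t=\chi_{\sigma_{t,i_t}}$. By (10), every sum $\sum_{t\in J}z_t$ with $J\ne\emptyset$ equals $\Phi(\lambda^0,D)$ for some $D\supseteq D_0$. The polarization identity gives

$$
\sum_{J\subseteq[T]}(-1)^{T-|J|}\Big(\sum_{t\in J}z_t\Big)^{\otimes T}
=\sum_{\pi}z_{\pi(1)}\otimes\cdots\otimes z_{\pi(T)},
$$

where $\pi$ ranges over the permutations of $[T]$. Each $z_t$ ranges over a basis of $V(D_0)$, so the right-hand sides span $\operatorname{Sym}^T(V(D_0))$.

The desired spanning property thus holds at $\lambda^0$. In coordinates on $\operatorname{Sym}^T(V(D_0))$, it is witnessed by a determinant that is a homogeneous polynomial in $\lambda$. This polynomial is nonzero at $\lambda^0$, and hence at almost every point of the simplex. ∎

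### A3.3. Proof of Theorem 4.1

**Part (a).** The panel law has at most $(nM)^T$ coordinates. Since $nH(\rho)\ge2\log(n/2)\ge\log n$, we have

$$
(nM)^T\le2^{2nH(\rho)T}\le n^{n/2}<n!-1.
$$

Fix $\mu$ and $\lambda_2,\dots,\lambda_K$. The law is a rational function of $\lambda_1$ on an open simplex of dimension $n!-1$. Its derivative has maximal rank on an open set of full measure, and this rank is less than $n!-1$. By the constant rank theorem, each point of that set lies on a curve of distributions with the same law. Fubini's theorem completes the proof.

**Parts (b) and (c): Large cells exist.** We show that every partition supplied by Proposition 4.1 satisfies the hypothesis of Proposition 4.2.

For (b), take $\eta=\varepsilon/2$ and note that $T=n^{o(1)}$. If the large cells contained fewer than $\eta n$ products, then

$$
\log\prod_X|X|!\le\eta n\log n+n\log(C_\eta T^2)=(\eta+o(1))\,n\log n.
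$$

But (4) gives

$$
\log\prod_X|X|!\ge\log n!-T\big(nH(\rho)+2\log n\big)\ge(\varepsilon-o(1))\,n\log n.
$$

These bounds are incompatible for large $n$.

For (c), take $\eta=1/2$. The cells that are not large contain at most $(2^T+2T)C_\eta T^2\le2^{T+1}C_\eta T^2$ products. This is at most $n/2$ if $C=\log(4C_\eta)$.

**Parts (b) and (c): The tensors span.** There are finitely many partitions. For almost every ranking distribution $\lambda$, the conclusion of Proposition 4.2 therefore holds simultaneously for all partitions that satisfy its hypothesis.

Fix such a $\lambda$, and suppose a nonzero homogeneous polynomial $q$ of degree $T$ on $V$ vanishes at every $\Phi(\lambda,D)$. Take the partition from Proposition 4.1 and the corresponding $D_0$ from Proposition 4.2. The second proposition forces $q$ to vanish on $V(D_0)$, contradicting the first. Hence the tensors $\Phi(\lambda,D)^{\otimes T}$ span $\operatorname{Sym}^T(V)$.

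**Parts (b) and (c): Offsetting a perturbation.** For almost every $(\lambda_1,\dots,\lambda_K)$, we can now choose for each $k$ a family $\mathcal D_k$ such that the tensors $F_k(D)^{\otimes T}$, $D\in\mathcal D_k$, form a basis of $\operatorname{Sym}^T(V)$. For $\lambda'_k$ close to $\lambda_k$, the corresponding tensors $F'_k(D)^{\otimes T}$ remain a basis. There are thus unique coefficients $c(k,D)$, supported on $\mathcal D_k$, with

$$
\sum_Dc(k,D)F'_k(D)^{\otimes T}=\sum_D\mu(k,D)\big(F_k(D)^{\otimes T}-F'_k(D)^{\otimes T}\big).
$$

They tend to zero as $\lambda'\to\lambda$. Summing over all purchase sequences with $S_1=\dots=S_T=\mathcal N$ gives $\sum_Dc(k,D)=0$. Since $\mu$ has full support, $\mu'=\mu+c$ is a probability distribution for all $\lambda'$ close enough to $\lambda$. By construction, $(\mu',\lambda')$ has the same panel law as $(\mu,\lambda)$. ∎

## Appendix A4. Proof of Theorem 5.1

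Dropping the segment index, conditional independence of the visits gives

$$
x_{ab}=2\sum_D\mu(D)\,f(a,\mathcal N,D)\,f(b,\mathcal N,D)\,\lambda\big(a\text{ first},\ b\text{ second}\mid L(D)\big).
$$

A term is positive exactly when $\mu(D)>0$ and both $a$ and $b$ are sources of $D$. For such a DAG, exchanging the first two products is a bijection between the consistent rankings that start with $a,b$ and those that start with $b,a$.

The MNL probabilities of two paired rankings are $v_av_b/(1-v_a)$ and $v_av_b/(1-v_b)$, multiplied by the same factor for the remaining products. Thus (5) holds term by term. If $\Gamma$ is connected, it determines every ratio $(1-v_a)/(1-v_b)$. The normalization $\sum_a(1-v_a)=n-1$ then determines $v$.

For estimation, divide the customers equally among the $n+1$ possible third offer sets. By Hoeffding's inequality and the union bound, the stated sample size ensures, with probability at least $1-\delta$, that

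$$
|\hat x_{ab}-x_{ab}|\le\frac{\gamma\varepsilon}{100n}\qquad\text{for all }a\ne b.
$$

Choose a spanning tree that maximizes the smallest value of $\min\{\hat x_{ab},\hat x_{ba}\}$ over its edges. Solve the empirical version of (5) along this tree, and normalize.

On the selected edges, the true values are at least $\gamma/2$, so each estimate has relative error at most $\varepsilon/(50n)$. A tree path has fewer than $n$ edges. Every estimated ratio $(1-\hat v_a)/(1-\hat v_b)$ is therefore within a factor $e^{\varepsilon/10}$ of its true value. After normalization, the same is true of each $1-\hat v_a$, which gives $|\hat v_a-v_a|\le\varepsilon$. ∎

## References

Aguiar VH, Kashaev N (2021) Identification and estimation of discrete choice models with unobserved choice sets. arXiv:1907.04853.

Akcay Y, Berbeglia G, Lin Y-S (2026) Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817.

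Block HD, Marschak J (1960) Random orderings and stochastic theories of responses. *Contributions to Probability and Statistics* (Stanford University Press), 97–132.

Boneh D, Shaw J (1998) Collusion-secure fingerprinting for digital data. *IEEE Trans. Inform. Theory* 44(5):1897–1905.

Chamberlain G (1980) Analysis of covariance with qualitative data. *Rev. Econom. Stud.* 47(1):225–238.

Colbourn CJ (1999) Group testing for consecutive positives. *Ann. Combin.* 3:37–41.

Crawford GS, Griffith R, Iaria A (2021) A survey of preference estimation with unobserved choice set heterogeneity. *J. Econometrics* 222(1):4–43.

Falmagne J-C (1978) A representation theorem for finite random scale systems. *J. Math. Psych.* 18(1):52–72.

Farias VF, Jagabathula S, Shah D (2013) A nonparametric approach to modeling choice with limited data. *Management Sci.* 59(2):305–322.

Fishburn PC (1998) Stochastic utility. *Handbook of Utility Theory*, Vol. 1 (Kluwer).

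Jagabathula S, Mitrofanov D, Vulcano G (2022) Personalized retail promotions through a directed acyclic graph–based representation of customer preferences. *Oper. Res.* 70(2):641–665.

Jagabathula S, Vulcano G (2018) A partial-order-based model to estimate individual preferences using panel data. *Management Sci.* 64(4):1609–1628.

Katona G (1966) On separating systems of a finite set. *J. Combin. Theory* 1(2):174–194.

Kautz WH, Singleton RC (1964) Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* 10(4):363–377.

Mao C, Wu Y (2022) Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Ann. Statist.* 50(4):2231–2255.

Nijenhuis A, Wilf HS (1978) *Combinatorial Algorithms*, 2nd ed. (Academic Press).

Sher I, Fox JT, Kim K, Bajari P (2011) Partial identification of heterogeneity in preference orderings over discrete choices. NBER Working Paper 17346.

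Stanley RP (2012) *Enumerative Combinatorics*, Vol. 1, 2nd ed. (Cambridge University Press).

Trotter WT (1975) Embedding finite posets in cubes. *Discrete Math.* 12(2):165–172.

Turansick C (2022) Identification in the random utility model. *J. Econom. Theory* 203:105489.

Vandermeulen RA, Scott CD (2019) An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47(5):2704–2733.
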